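\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\xs}{x^{\star}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Accelerated mirror descent and fixed-point iteration:\\
a convergence proof without quadratic estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Dobson, Sanz-Serna and Zygalakis on the $\mathcal{O}(1/k^2)$ convergence of accelerated mirror descent. Their bound on the learning rate allows each step of the algorithm to be undone by fixed-point iteration, and convexity alone makes an auxiliary function monotone along that iteration. The proof needs no descent lemma, no three-point identity, and no strong convexity or cocoercivity. It yields the same Lyapunov functions, constants and range of learning rates, in any norm, and covers minimizers on the boundary.
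\end{abstract}

\noindent\textbf{Keywords:} accelerated methods, mirror map, Lyapunov function, fixed-point iteration

\section{Introduction}
Many first-order algorithms have been designed for the problem
\begin{equation}\label{eq:min}
\min_{x\in\X}f(x),
\end{equation}
in which $\X$ is a non-empty closed convex subset of $\R^d$ and the convex function $f$ is $C^1$ near $\X$. If $\nabla f$ is Lipschitz continuous, Nesterov's method \cite{N83} and its non-Euclidean relatives \cite{AT06,T08} reduce the error in $f$ to $\mathcal{O}(1/k^2)$ in $k$ steps.

Dobson, Sanz-Serna and Zygalakis \cite{DSZ} obtained one such method, accelerated mirror descent (AMD), by discretizing a differential equation from \cite{KBB15}. Their main result is that a discrete Lyapunov function does not increase along the iterates. It comes in two versions: \cite[Theorem 2]{DSZ} for minimizers in the image of the mirror map, and \cite[Theorem 5]{DSZ} for arbitrary minimizers under an extra assumption.

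Short analyses of this method and of close variants have been based on potential functions \cite{T08,BG19,AST21,KPODR}, the proximal point method \cite{AS}, Fenchel duality \cite{GP} and online learning \cite{WA18,JRGS20}. Under Lipschitz hypotheses they share a mechanism with \cite{DSZ}. The smoothness of $f$ produces a quadratic error, the strong convexity of the distance-generating function produces a quadratic gain, and a computation shows that the gain pays for the error.

In this note we avoid that mechanism. We use the Lipschitz constants only to see that a certain map is a contraction. The remaining tools are the definition of convexity and the fact that a stationary point of a convex function is a minimizer.

Several ingredients have earlier sources. Composing $f$ with a homothety is the idea behind the contracting proximal methods of Doikov and Nesterov \cite{DN20}. The function $W$ below goes back to \cite{NY83}; suitably normalized, it is the Fenchel coupling of \cite{MS16}, which was used for accelerated mirror descent in \cite{KPODR}. Our auxiliary iteration is an instance of the difference-of-convex algorithm, whose monotonicity is classical \cite{PL97}. What we have not found in the literature is the use of this iteration to reverse a step of an optimization method and so prove its Lyapunov inequality.

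Section~\ref{sec:euclid} motivates the argument in the Euclidean case and Section~\ref{sec:setting} describes the general setting. The proofs are in Section~\ref{sec:main} and rely on none of the works cited. An appendix compares them with earlier ones.

\section{Reversing a step in the Euclidean setting}\label{sec:euclid}
Let $\X=\R^d$ carry the Euclidean norm and let $\nabla f$ be $L_f$-Lipschitz. Gradient descent, $z_{k+1}=z_k-h\nabla f(z_k)$, is the explicit Euler rule for the gradient flow. Read backwards it is an implicit Euler step, since $z_k$ solves $u=z_{k+1}+h\nabla f(u)$. The textbook way of solving this equation is fixed-point iteration, which converges if $hL_f<1$.

Nesterov's method uses the homothety with centre $x_k$ and ratio $1/\gamma_k\le1$,
\begin{equation}\label{eq:p}
p_k(u)=x_k+\frac1{\gamma_k}(u-x_k),
\end{equation}
and reads $z_{k+1}=z_k-\gamma_kh\nabla f(p_k(z_k))$, $x_{k+1}=p_k(z_{k+1})$. Now $z_k$ solves
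\[
u=z_{k+1}+\gamma_kh\nabla f(p_k(u)).
\]
The step is $\gamma_k$ times longer, but $p_k$ divides distances by $\gamma_k$. The right-hand side is therefore still a contraction if $hL_f<1$, however large $\gamma_k$ may be. We shall compare consecutive values of the Lyapunov function by following the fixed-point iteration from the new point back to the old one.

\section{The non-Euclidean setting}\label{sec:setting}
We keep the notation of \cite{DSZ}. The space $\E$ is $\R^d$ with any norm $\norm{\cdot}$, its dual $\E^\star$ has norm $\norm{\cdot}_\star$, and $\inner{\cdot,\cdot}$ pairs the two. The Bregman divergence of a convex function $g$ that is differentiable at $b$ is
\[
D_g(a,b)=g(a)-g(b)-\inner{\nabla g(b),a-b}\ge0 .
\]

\begin{assumption}\label{as:one}
The function $\psi^\star:\E^\star\to\R$ is convex and differentiable. Its gradient, the mirror map $\chi=\nabla\psi^\star$, maps $\E^\star$ into $\X$, and $\norm{\chi(\xi)-\chi(\zeta)}\le L_\chi\norm{\xi-\zeta}_\star$ for all $\xi,\zeta\in\E^\star$.
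\end{assumption}

Fix $h>0$ and coefficients $\gamma_k\ge1$ with $\gamma_0=1$. From any $x_0\in\X$ and $\zeta_0\in\E^\star$, and with $p_k$ as in \eqref{eq:p}, AMD computes
\begin{equation}\label{eq:amd}
y_k=p_k(\chi(\zeta_k)),\quad
\zeta_{k+1}=\zeta_k-\gamma_kh\nabla f(y_k),\quad
x_{k+1}=p_k(\chi(\zeta_{k+1})).
\end{equation}
This is Algorithm 2 of \cite{DSZ}, where the last formula has the equivalent form $x_{k+1}=y_k+(\chi(\zeta_{k+1})-\chi(\zeta_k))/\gamma_k$. If $x_k\in\X$, then $p_k$ maps $\X$ into itself, so all the $x_k$ and $y_k$ lie in $\X$.

\section{Convergence of accelerated mirror descent}\label{sec:main}
\subsection{Decay of the Lyapunov function}
Let $\xs$ be any minimizer of \eqref{eq:min}, let $c\in\R$, and set
\begin{align}
W(\xi)&=\psi^\star(\xi)-\inner{\xi,\xs}+c,\label{eq:W}\\
V_k&=(\gamma_k^2-\gamma_k)h\big(f(x_k)-f(\xs)\big)+W(\zeta_k).\notag
\end{align}
As we shall check in Section~\ref{ss:bregman}, the two Lyapunov functions of \cite{DSZ} correspond to particular values of $c$.

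\begin{theorem}\label{th:main}
Let Assumption~\ref{as:one} hold, let $\norm{\nabla f(u)-\nabla f(v)}_\star\le L_f\norm{u-v}$ for $u,v\in\X$, and let
\begin{equation}\label{eq:hyp}
hL_fL_\chi\le1,\qquad \gamma_{k+1}^2-\gamma_{k+1}\le\gamma_k^2,\quad k=0,1,\dots
\end{equation}
Then the iterates \eqref{eq:amd} satisfy $V_{k+1}\le V_k$ for all $k\ge0$. In particular, if $W\ge0$,
\begin{equation}\label{eq:rate}
(\gamma_k^2-\gamma_k)h\big(f(x_k)-f(\xs)\big)\le V_0=W(\zeta_0),\qquad k=0,1,\dots
\end{equation}
\end{theorem}

\begin{proof}
Subtract a constant from $f$ so that $f(\xs)=0$. Fix $k$ and write $\gamma=\gamma_k$, $p=p_k$. By \eqref{eq:hyp} and $f(x_{k+1})\ge0$, it is enough to show
\begin{equation}\label{eq:step}
\gamma^2hf(x_{k+1})+W(\zeta_{k+1})\le(\gamma^2-\gamma)hf(x_k)+W(\zeta_k).
\end{equation}
We prove this for a step from an arbitrary $(x_k,\zeta_k)\in\X\times\E^\star$. With that pair held fixed, both sides are continuous in $h$, so we may assume $hL_fL_\chi<1$.

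For $\xi\in\E^\star$ and $u\in\X$, define
\begin{align*}
S(u)&=\zeta_{k+1}+\gamma h\nabla f(p(u)),\\
\Phi(\xi,u)&=\gamma^2hf(p(u))+W(\xi)-\inner{\xi-\zeta_{k+1},u-\xs}.
\end{align*}
The function $\Phi$ is continuous and convex in each variable separately, with $\nabla_\xi\Phi=\chi(\xi)-u$ and $\nabla_u\Phi=S(u)-\xi$. Hence
\begin{equation}\label{eq:mins}
\xi\ \text{ minimizes }\ \Phi(\,\cdot\,,\chi(\xi)),\qquad
u\ \text{ minimizes }\ \Phi(S(u),\,\cdot\,).
\end{equation}

Start from $\xi_0=\zeta_{k+1}$ and iterate $u_n=\chi(\xi_n)$, $\xi_{n+1}=S(u_n)$. The two halves of \eqref{eq:mins} give, in turn,
\[
\Phi(\xi_n,u_n)\le\Phi(\xi_{n+1},u_n)\le\Phi(\xi_{n+1},u_{n+1}).
\]
The map $S\circ\chi$ has Lipschitz constant at most $\gamma h\cdot L_f\cdot\gamma^{-1}\cdot L_\chi<1$, and $S(\chi(\zeta_k))=\zeta_k$ by \eqref{eq:amd}. Therefore $\xi_n\to\zeta_k$, $u_n\to\chi(\zeta_k)$, and
\[
\Phi(\xi_0,u_0)\le\Phi(\zeta_k,\chi(\zeta_k))\le\Phi(\zeta_k,\xs),
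\]
where the last inequality is the second half of \eqref{eq:mins} with $u=\chi(\zeta_k)$.

Since $p(u_0)=x_{k+1}$, the first member of this chain is the left-hand side of \eqref{eq:step}. The last member is $\gamma^2hf(p(\xs))+W(\zeta_k)$, and $f(p(\xs))\le(1-1/\gamma)f(x_k)$ by convexity. This proves \eqref{eq:step}.
\end{proof}

For example, $\gamma_k=(k+r)/r$ with $r\ge2$ satisfies the second condition in \eqref{eq:hyp}, and \eqref{eq:rate} is then the accelerated rate
\[
f(x_k)-f(\xs)\le\frac{r^2\,W(\zeta_0)}{h\,k(k+r)},\qquad k\ge1 .
\]

\begin{remark}\label{rem:composite}
The constants $L_f$ and $L_\chi$ were used only to bound the Lipschitz constant of $S\circ\chi$. The same proof therefore works if $\nabla f$ and $\chi$ are merely continuous, provided that each composite map $\xi\mapsto\gamma_kh\nabla f(p_k(\chi(\xi)))$ is $1$-Lipschitz in some norm on $\E^\star$. That norm may change with $k$.
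\end{remark}

\subsection{Writing the Lyapunov function with Bregman divergences}\label{ss:bregman}
To obtain the statements of \cite{DSZ} in their original form, it remains to recognize their Bregman divergences as instances of \eqref{eq:W}. The algorithm plays no part in this.

\subsubsection{Minimizers in the image of the mirror map}
\begin{corollary}[{\cite[Theorem 2]{DSZ}}]
Under the hypotheses of Theorem~\ref{th:main}, if $\chi(\zeta^\star)=\xs$, then $V_{k+1}\le V_k$ and \eqref{eq:rate} hold with $W(\xi)=D_{\psi^\star}(\xi,\zeta^\star)$.
\end{corollary}

\begin{proof}
By definition, this non-negative function is \eqref{eq:W} with $c=\inner{\zeta^\star,\xs}-\psi^\star(\zeta^\star)$.
\end{proof}

\subsubsection{Arbitrary minimizers}
A point $\zeta^\star$ need not exist. This happens, for instance, with the entropic mirror map when $\xs$ lies on the boundary of the simplex. For such cases \cite{DSZ} uses a primal divergence. We write $\operatorname{ri}(\X)$ for the relative interior of $\X$.

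\begin{assumption}\label{as:two}
The values of $\chi$ lie in $\operatorname{ri}(\X)$, and
\begin{equation}\label{eq:conj}
\psi^\star(\xi)=\sup_{u\in\X}\big\{\inner{\xi,u}-\phi(u)\big\}
\end{equation}
for a convex $\phi:\E\to(-\infty,\infty]$ that is finite on $\X$ and differentiable at the points of $\operatorname{ri}(\X)$.
\end{assumption}

This is implied by Assumption 2 of \cite{DSZ}, which also asks that $\chi$ be differentiable and onto $\operatorname{ri}(\X)$.

\begin{corollary}[{\cite[Theorem 5]{DSZ}}]
Under Assumption~\ref{as:two} and the hypotheses of Theorem~\ref{th:main}, for every minimizer $\xs$, $V_{k+1}\le V_k$ and \eqref{eq:rate} hold with $W(\xi)=D_\phi(\xs,\chi(\xi))$.
\end{corollary}

\begin{proof}
Fix $\xi$ and put $z=\chi(\xi)$, $\eta=\nabla\phi(z)$. The functions $\psi^\star$ and $\phi$ lie above their tangents at $\xi$ and $z$ respectively, so
\[
\psi^\star(\xi)-\inner{\xi,z}\le\psi^\star(\eta)-\inner{\eta,z}
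=\sup_{u\in\X}\big\{\inner{\eta,u-z}-\phi(u)\big\}\le-\phi(z).
\]
Thus $z$ attains the supremum in \eqref{eq:conj}. As $z\in\operatorname{ri}(\X)$, the points $z+t(\xs-z)$ belong to $\X$ for small $|t|$, and differentiating at $t=0$ gives $\inner{\xi-\eta,\xs-z}=0$. Consequently
\[
0\le D_\phi(\xs,z)=\phi(\xs)-\phi(z)-\inner{\xi,\xs-z}
=\psi^\star(\xi)-\inner{\xi,\xs}+\phi(\xs),
\]
which is \eqref{eq:W} with $c=\phi(\xs)$.
\end{proof}

\section*{Appendix: Comparison with earlier proofs}
With $z_k=\chi(\zeta_k)$, the usual route to \eqref{eq:step} rests on three auxiliary results:
\begin{gather}
D_f(x_{k+1},y_k)\le\frac{L_f}{2}\norm{x_{k+1}-y_k}^2,\label{eq:a}\\
W(\zeta_{k+1})-W(\zeta_k)=\inner{\zeta_{k+1}-\zeta_k,z_{k+1}-\xs}-D_{\psi^\star}(\zeta_k,\zeta_{k+1}),\label{eq:b}\\
D_{\psi^\star}(\zeta_k,\zeta_{k+1})\ge\frac1{2L_\chi}\norm{z_{k+1}-z_k}^2.\label{eq:c}
\end{gather}
These are the descent lemma, the three-point identity and cocoercivity. Under Assumption~\ref{as:one}, the last one needs an argument of its own, namely the Baillon--Haddad inequality or the duality between smoothness and strong convexity. The three results are then combined with two tangent inequalities for $f$, weighted so that the pairings and the squared norms cancel.

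This is the scheme of \cite{DSZ} and, in primal variables, of \cite{T08,AST21,AS}, the simplest earlier proofs known to us. In \cite{KPODR} cocoercivity is applied to $f$ as well as to $\psi^\star$. The norm-free analysis in \cite{GP} assumes a comparison between two Bregman divergences, which in the present setting is verified through \eqref{eq:a} and \eqref{eq:c}. The short argument in \cite{DN20} concerns a different, implicit method, which solves a proximal subproblem for the contracted objective at each step.

The proof of Theorem~\ref{th:main} neither invokes nor rederives \eqref{eq:a}--\eqref{eq:c}, and it has no terms to cancel. Its only computation is that of the two partial gradients of $\Phi$. In exchange it takes two elementary limits, one along a geometrically convergent sequence and one to include the endpoint $hL_fL_\chi=1$. As Remark~\ref{rem:composite} shows, it does not even require the separate Lipschitz bounds from which \eqref{eq:a} and \eqref{eq:c} are derived.

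\begin{thebibliography}{99}\small
\bibitem{AS} K. Ahn and S. Sra, Understanding Nesterov's acceleration via proximal point method, arXiv:2005.08304.
\bibitem{AST21} A. d'Aspremont, D. Scieur and A. Taylor, Acceleration methods, arXiv:2101.09545.
\bibitem{AT06} A. Auslender and M. Teboulle, Interior gradient and proximal methods for convex and conic optimization, \emph{SIAM J. Optim.} 16 (2006).
\bibitem{BG19} N. Bansal and A. Gupta, Potential-function proofs for gradient methods, \emph{Theory Comput.} 15 (2019).
\bibitem{DSZ} P. Dobson, J. M. Sanz-Serna and K. Zygalakis, Accelerated optimization algorithms and ordinary differential equations: the convex non Euclidean case, arXiv:2410.19380.
\bibitem{DN20} N. Doikov and Yu. Nesterov, Contracting proximal methods for smooth convex optimization, \emph{SIAM J. Optim.} 30 (2020).
\bibitem{GP} D. H. Gutman and J. F. Pe\~na, Perturbed Fenchel duality and first-order methods, arXiv:1812.10198.
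\bibitem{JRGS20} P. Joulani, A. Raj, A. Gy\"orgy and C. Szepesv\'ari, A simpler approach to accelerated optimization: iterative averaging meets optimism, \emph{Proc. ICML}, 2020.
\bibitem{KPODR} J. Kim, C. Park, A. Ozdaglar, J. Diakonikolas and E. K. Ryu, Mirror duality in convex optimization, arXiv:2311.17296.
\bibitem{KBB15} W. Krichene, A. Bayen and P. L. Bartlett, Accelerated mirror descent in continuous and discrete time, \emph{Adv. Neural Inf. Process. Syst.} 28 (2015).
\bibitem{MS16} P. Mertikopoulos and W. H. Sandholm, Learning in games via reinforcement and regularization, \emph{Math. Oper. Res.} 41 (2016).
\bibitem{NY83} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{N83} Yu. Nesterov, A method of solving a convex programming problem with convergence rate $O(1/k^2)$, \emph{Soviet Math. Dokl.} 27 (1983).
\bibitem{PL97} T. Pham Dinh and H. A. Le Thi, Convex analysis approach to DC programming: theory, algorithms and applications, \emph{Acta Math. Vietnam.} 22 (1997).
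\bibitem{T08} P. Tseng, On accelerated proximal gradient methods for convex-concave optimization, manuscript, 2008.
\bibitem{WA18} J.-K. Wang and J. Abernethy, Acceleration through optimistic no-regret dynamics, \emph{Adv. Neural Inf. Process. Syst.} 31 (2018).
\end{thebibliography}
\end{document}
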